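# Covariance-Based Likelihood-Informed Proposals Are Optimal up to the Power 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-independent likelihood-informed (DILI) proposals can be built without gradients, from the posterior mean and covariance alone. We determine how much this can cost. Consider a Gaussian prior and an arbitrary log-concave likelihood, and let $T_*$ be the smallest warm-start mixing time among all operator-weighted Gaussian proposals, with any centre and any non-negative weights. We prove that the covariance-based proposal, which has one scalar step size, mixes in time at most $T_*^{3/2+o(1)}$, and that the exponent $3/2$ is attained. Against a competitor with acceptance rate $a$ it loses at most a factor $a^{-1-o(1)}$, and this is also sharp. The bounds do not depend on the dimension, the noise level or any smoothness. They persist when the covariance is estimated once, on a coarse level of a multilevel sampler. No such guarantee holds for weights computed from the averaged Hessian.

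## 1 Introduction

Metropolis–Hastings algorithms for Bayesian inverse problems remain well defined under mesh refinement if the proposal is reversible for the Gaussian prior [9, 12]. The preconditioned Crank–Nicolson (pCN) proposal is the simplest example. Operator-weighted proposals [16], DILI proposals [10] and generalized pCN [24] take different step sizes in different directions, and use derivatives of the forward model to choose the directions.

Beskos, Jasra, Law, Marzouk and Zhou [5] dispense with derivatives. In their multilevel sequential Monte Carlo (SMC) sampler, the particles supply a posterior mean and covariance. These define a covariance-based likelihood-informed subspace (cLIS) and a DILI proposal, and the subspace is then frozen and embedded in all finer levels. In their Remark 4.1 they observe that the covariance can overlook features that gradients detect, and they leave open whether this matters for a Gaussian proposal. We ask the quantitative form of that question: *how much faster than the covariance-based proposal can the best operator-weighted proposal be, whatever information is used to design it?*

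For random walk Metropolis, the target covariance is known to be an optimal shape in diffusion limits of product-type targets [21, 23]. Hird and Livingstone [13] study it through the condition number of smooth, strongly log-concave targets. For pCN, Andrieu, Lee, Power and Wang [2] bound the spectral gap in terms of a smoothness constant and the trace of the prior covariance. Liu and Tong [17] extend bounds of this kind, for random walk and Langevin proposals, to some non-smooth potentials. Covariance-based subspaces are developed further in [22]. To our knowledge, no earlier result compares an operator-weighted proposal with the best one for the same non-Gaussian posterior.

Our contributions, all for log-concave likelihoods, are the following.

1. The covariance-based proposal is within a power $3/2+o(1)$ of the optimum. It is within a constant factor of every proposal whose acceptance rate is bounded below.
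2. The exponent $3/2$ is sharp. In the extremal example, every optimal proposal has acceptance rate at most $T_*^{-1/2+o(1)}$.
3. The upper bounds hold for a frozen cLIS computed from $O(d_*)$ samples on a coarse level of dimension $d_*$.
4. Weights that are functions of the averaged Hessian can be arbitrarily slow even when $T_*$ is bounded.

Log-concavity is a real restriction, and it excludes general nonlinear forward maps. We also do not compare with proposals that evaluate a gradient at the current state, or that preserve a Gaussian approximation of the posterior.

Section 2 sets out the model and Section 3 gives the main results. Section 4 treats the sample and multilevel cLIS, and Section 5 contains the two examples. The mixing estimates are proved in the appendix.

## 2 Model and Approach

### 2.1 Model

We whiten the prior and work on one discretization level, of arbitrary dimension $d$. Write $\mu_z=N(z,I)$. The posterior is
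$$\eta(du)\propto\mathcal L(u)\,\mu_0(du),$$
with mean $\bar u$ and covariance $C$. The following is assumed throughout.

**(A1)** The likelihood $\mathcal L:\mathbb R^d\to[0,\infty)$ is log-concave, and $0<\mu_0(\mathcal L)<\infty$.

Hard convex constraints are allowed. By the Brascamp–Lieb inequality, $0\prec C\preceq I$.

### 2.2 Proposals and Mixing Time

A *proposal* is a pair $(z,A)$, with $z\in\mathbb R^d$ and $A$ symmetric, $0\preceq A\prec I$. Its kernel is
$$Q(u,\cdot)=N\big(z+A(u-z),\,I-A^2\big).$$
This kernel is reversible for $\mu_z$, and $f=d\eta/d\mu_z$ is log-concave. Let $K$ be the Metropolis–Hastings kernel, which accepts a move from $u$ to $v$ with probability $\min\{1,f(v)/f(u)\}$. Define the symmetric measure of accepted moves and the Dirichlet form by
$$\mathcal Q(du,dv)=\min\{f(u),f(v)\}\,\mu_z(du)Q(u,dv),\qquad \mathcal E(g)=\tfrac12\int(g(u)-g(v))^2\,d\mathcal Q .$$
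The total mass $a=a(z,A)$ of $\mathcal Q$ is the acceptance rate.

Fix $\varepsilon\in(0,1/4]$. The mixing time is
$$T(z,A)=\min\{n:\ \mathrm{Var}_\eta(K^ng)\le\varepsilon\ \text{ for all } |g|\le1\}.$$
After this many steps, a chain started from $\nu$ is within $\frac12\sqrt{\varepsilon\chi^2(\nu\|\eta)}$ of $\eta$ in total variation. Such warm starts are what an SMC mutation step receives when the weights are bounded above and below.

The *covariance-based proposal* is $(\bar u,A_b)$, where
$$A_b=(I-bC)^{1/2},\qquad 0<b\le1.$$
If $C=P\Sigma P^\top+I-PP^\top$, with the columns of $P$ an orthonormal basis of the cLIS, this is the proposal of [5, Section 4.3] with $b_m=b_\perp^2=b$. We compare
$$T_{\rm cov}=\min_bT(\bar u,A_b)\qquad\text{and}\qquad T_*=\min_{z,A}T(z,A).$$

Two quantities govern $T(z,A)$. The first is the shortest step, relative to the posterior:
$$\lambda(A)=\max\{b\in(0,1]:\ bC\preceq I-A\}.$$
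For the second, let $R(u,\cdot)=N(z+A^{1/2}(u-z),I-A)$. This kernel is reversible for $\mu_z$ and satisfies $R^2=Q$. Put
$$J(z,A)=\mathrm{KL}(\eta\|\mu_z)-\mathrm{KL}(\eta R\|\mu_z)\in[0,\infty),$$
the relative entropy lost in half a step. For $A=0$, $e^J$ is the importance sampling cost studied in [8].

## 3 Theoretical Results

We allow the mean and covariance to be known only roughly.

**(A2)** For some $\kappa\ge1$, we have $|\hat u-\bar u|\le\kappa$ and $\kappa^{-1}C\preceq\hat C\preceq\kappa C$.

Write $\hat A_b=(I-b\hat C)^{1/2}$ when $b\hat C\preceq I$. The letter $c$ denotes positive constants that depend only on $\varepsilon$ and $\kappa$ and may change from line to line.

**Theorem 3.1.** *Assume (A1)–(A2). Let $(z,A)$ be any proposal, with mixing time $T$ and acceptance rate $a$. There is $b\in(0,1]$ such that*
$$T(\hat u,\hat A_b)\le c\,T^{3/2}e^{c\sqrt{\log T}}\qquad\text{and}\qquad T(\hat u,\hat A_b)\le c\,T\,a^{-1}e^{c\sqrt{\log(1/a)}}.\tag{3.1}$$
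*In particular, $T_{\rm cov}\le c\,T_*^{3/2}e^{c\sqrt{\log T_*}}$.*

**Theorem 3.2.** *There are posteriors satisfying (A1), indexed by large even integers $M$, for which*
$$T_*=e^{M/2+o(M)},\qquad T_{\rm cov}=e^{3M/4+o(M)}.$$
*For these posteriors, any proposals with mixing time $e^{M/2+o(M)}$ have acceptance rate at most $e^{-M/4+o(M)}$, and some attain this rate. Hence neither the power $T^{3/2}$ nor the power $a^{-1}$ in (3.1) can be improved.*

Theorem 3.2 is proved in Section 5.1. Theorem 3.1 follows from two statements. The first says that $J$ is smallest for short steps centred at the posterior mean.

**Lemma 3.3.** *If $A\preceq A'$, then $J(z,A')\le J(z,A)$. Moreover,*
$$J(z,A)=J(\bar u,A)+\tfrac12(z-\bar u)^\top(I-A)(z-\bar u).$$

*Proof.* For the first claim, translate so that $z=0$. Since $A\preceq A'$, there is a contraction $D$ with $A^{1/2}=D(A')^{1/2}$. The kernel $w\mapsto N(Dw,I-DD^\top)$ preserves $\mu_0$ and maps $R_{A'}(u,\cdot)$ to $R_A(u,\cdot)$. The data processing inequality gives the claim.

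For the second, write each divergence from $\mu_z$ in terms of the differential entropy and the second moment about $z$. The entropies and covariances of $\eta$ and $\eta R$ do not depend on $z$. Their means differ from $z$ by $\bar u-z$ and $A^{1/2}(\bar u-z)$, respectively. ∎

The second statement consists of one upper bound and two lower bounds on the mixing time.

**Proposition 3.4.** *Let $(z,A)$ be a proposal, and write $\lambda=\lambda(A)$ and $j=\sqrt{2J(z,A)}$. Put*
$$\tau=\frac1{2(1+j)^2},\qquad A'=I-\tau(I-A),\qquad j'=\sqrt{2J(z,A')}\le j.$$
*Then:*

1. $T(z,A)\le\lambda^{-1}e^{(j+c)^2/2}$;
2. $T(z,A)\ge(96\,a\lambda)^{-1}$ *and* $a\le2e^{-(j-3)_+^2/4}$;
3. $T(z,A)\ge\frac3{16}e^{(j'-9)_+^2/2}$.

The proof is in the appendix. Part 2 accounts for the time needed to cross the posterior at the average acceptance rate. Part 3 accounts for the time needed to leave a typical state.

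*Proof of Theorem 3.1.* Take $b=\tau\lambda/\kappa$. Since $x/2\le1-\sqrt{1-x}\le x$ on $[0,1]$,
$$\frac{\tau\lambda}{2\kappa^2}\,C\preceq I-\hat A_b\preceq b\hat C\preceq\tau\lambda C\preceq I-A'.$$
By Lemma 3.3,
$$J(\hat u,\hat A_b)\le J(\bar u,\hat A_b)+\tfrac12\kappa^2\le J(z,\hat A_b)+\tfrac12\kappa^2\le J(z,A')+\tfrac12\kappa^2.$$
Part 1 of Proposition 3.4, applied to $(\hat u,\hat A_b)$, now gives
$$T(\hat u,\hat A_b)\le\lambda^{-1}e^{j'^2/2}\,e^{cj+c}.\tag{3.2}$$
Parts 2 and 3, applied to $(z,A)$, give
$$\lambda^{-1}e^{j'^2/4}\le T\,e^{cj+c},\qquad e^{j'^2/4}\le T^{1/2}e^{cj+c}.$$
Multiply these inequalities. Part 2 also gives $j\le3+2\sqrt{\log(2/a)}$ and $1/a\le96T$, so the first bound in (3.1) follows. For the second, insert $\lambda^{-1}\le96aT$ and $e^{j'^2/2}\le a^{-2}e^{cj+c}$ into (3.2). ∎

## 4 The Sample and Multilevel cLIS

In whitened hierarchical coordinates, extending a state by the conditional prior appends independent standard normal variables. The embedding of the cLIS in [5, Section 4.4] then pads its basis vectors with zeros.

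Let $\eta_*$ be a coarse posterior on $\mathbb R^{d_*}$ satisfying (A1), with covariance $C_*$. Draw $N$ independent samples from it, with sample mean $\hat u$ and sample covariance $\hat S$. Let the columns of $P$ be the eigenvectors of $\hat S$ with eigenvalue below $1/4$, and put $\Sigma=P^\top\hat SP$. For $d\ge d_*$, pad $\hat u$ and $P$ with zeros and set
$$\hat C=P\Sigma P^\top+I-PP^\top.$$

**Corollary 4.1.** *There are universal constants $c_0$ and $\kappa$ such that, if $N\ge c_0d_*$, the following holds with probability at least $0.99$. Simultaneously for all $d\ge d_*$ and all posteriors $\eta$ on $\mathbb R^d$ satisfying (A1) and*
$$\|\eta-\eta_*\otimes N(0,I_{d-d_*})\|_{\rm TV}\le\tfrac12,$$
*assumption (A2) holds, and hence so does Theorem 3.1. The rank of $P$ is at most the number of eigenvalues of $C_*$ below $1/2$.*

*Proof.* For isotropic log-concave vectors in $\mathbb R^{d_*}$, a constant multiple of $d_*$ samples estimates the second moment matrix to any fixed accuracy in operator norm, with any fixed confidence [1]. The whitened sample mean has expected squared error $d_*/N$. So, with probability $0.99$, we have $\frac12C_*\preceq\hat S\preceq2C_*$, and $\hat u$ is within distance $1$ of the mean of $\eta_*$. This gives the bound on the rank.

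Let $\tilde\eta=\eta_*\otimes N(0,I)$, with mean $\tilde u$ and covariance $\tilde C$. On $\mathbb R^{d_*}$, the matrix $\hat C$ is obtained from $\hat S$ by replacing eigenvalues in $[1/4,2]$ with $1$. Hence $\frac14\tilde C\preceq\hat C\preceq8\tilde C$.

Project $\eta$ and $\tilde\eta$ on a unit vector, and let $\sigma,\tilde\sigma\le1$ be the standard deviations. The interval of radius $2\sigma$ about the first mean has mass at least $3/4$ under $\eta$, and so at least $1/4$ under $\tilde\eta$. A one-dimensional log-concave density is bounded by the reciprocal of its standard deviation [18, Lemma 5.5]. Therefore $\tilde\sigma\le16\sigma$, and by symmetry $\sigma\le16\tilde\sigma$.

The same interval must meet the interval of radius $3\tilde\sigma$ about the second mean, which has $\tilde\eta$-mass at least $8/9$. Thus $|\bar u-\tilde u|\le5$, and (A2) holds with $\kappa=2048$. ∎

The cLIS can therefore be frozen as soon as the coarse posterior overlaps the fine ones. Directions in which the data reduce the variance by less than half can be omitted, however many there are.

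## 5 Examples

We write $\phi$ for the standard normal density and $\Psi(r)=\int_r^\infty\phi$. For $x,y\ge0$,
$$\frac{\phi(x)}{1+x}\le\Psi(x)\le\tfrac12e^{-x^2/2},\qquad\Psi(x+y)\le e^{-y^2/2}\Psi(x).\tag{5.1}$$

### 5.1 A Posterior Attaining the Exponent 3/2

The example has three blocks, $u=(\zeta,x,y)\in\mathbb R\times\mathbb R^{d_1}\times\mathbb R^{d_2}$. The block $x$ carries a convex constraint so rough that even a tiny move resamples it. This exploits the large boundaries of high-dimensional convex sets [20], and acts like the noise in a pseudo-marginal algorithm [4]. The acceptance probability is then of order $e^{-M/2}$ at typical $\zeta$, and much larger near $\zeta=-1/2$. The block $y$ needs many small moves, which a good proposal collects during rare visits to that region. The covariance-based proposal must use small moves for $\zeta$ as well.

In this subsection, $\lesssim$ and $\approx$ hide factors $cM^c$.

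**Construction.** Put $d_2=\lceil e^{M/4}\rceil$ and $\varrho_0=(1-e^{-M}/2)^{1/2}$. For $q>0$, let
$$\chi(x)=-\frac1{\sqrt{d_1}}\sum_{i=1}^{d_1}\frac{\cosh(qx_i)-\mathbb E\cosh(qG)}{\sqrt{\mathrm{Var}\cosh(qG)}},\qquad G\sim N(0,1).$$
This function is concave. If $x,x'$ are standard Gaussian vectors with correlation $\varrho_0$, then $\chi(x)$ and $\chi(x')$ have correlation
$$\frac{\cosh(q^2\varrho_0)-1}{\cosh(q^2)-1},$$
which tends to $0$ as $q\to\infty$. Choose $q$ large and then $d_1$ large. By the bivariate central limit theorem, for all $r,r'\in[0,2\sqrt M]$,
$$\tfrac12\Psi(r)\le\mathbb P(\chi(x)\ge r)\le2\Psi(r),\qquad\mathbb P\big(\chi(x)\ge r,\ \chi(x')\ge r'\big)\le2\Psi(r)\Psi(r').\tag{5.2}$$
The second bound then holds for every correlation in $[0,\varrho_0]$. To see this, expand the two indicators in Hermite polynomials, apply the Cauchy–Schwarz inequality, and use the case $r=r'$ at $\varrho_0$. The resulting dimension $d_1$ is extremely large, so this example belongs to the function-space regime.

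Write $p=(\zeta,x)$ and let $d\eta/d\mu_0=f_1(p)f_2(y)$, where
$$f_1(p)=Z^{-1}e^{M\zeta}\,\mathbf 1\{|\zeta|\le1,\ \chi(x)\ge\sqrt M(1+\zeta)\},\qquad f_2(y)=2^{d_2/2}e^{-|y|^2/2}.$$
Then (A1) holds, and $\eta=\eta_1\otimes\eta_2$. By (5.1) and (5.2), $Z\approx e^{-M/2}$, and $\zeta$ has posterior density $\approx e^{-M\zeta^2/2}$ on $[-1,1]$. In particular,
$$\eta(|\zeta|>M^{-1/4})\to0.\tag{5.3}$$
By symmetry, $\bar u=(\bar\zeta,0,0)$ and $C=\mathrm{diag}(C_\zeta,\,C_xI,\,\frac12I)$. Since $f_1$ is bounded independently of $d_1$, the law of large numbers for $|x|^2/d_1$ shows that $C_x\ge1/2$ once $d_1$ is large enough.

**The covariance-based proposal is slow.** Under $\mu_{\bar u}(du)Q(u,du')$ the three blocks are independent. A Gaussian integral gives
$$\mathbb E\sqrt{f_2(y)f_2(y')}=(1+b/16)^{-d_2/2}\le e^{-bd_2/34}.\tag{5.4}$$
We bound the minimum in $\mathcal Q$ by the geometric mean, and distinguish three ranges of $b$.

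If $b>M^{-2}$, then $a\le e^{-d_2/(34M^2)}$. If $b<e^{-M}$, then $\lambda(A_b)\le b<e^{-M}$. In both cases, part 2 of Proposition 3.4 gives $T(\bar u,A_b)\ge e^M/96$.

Now let $e^{-M}\le b\le M^{-2}$. The correlation between $x$ and $x'$ is then at most $\varrho_0$. For $|\zeta|,|\zeta'|\le1$, (5.2) gives
$$\mathbb E\big[\sqrt{f_1(p)f_1(p')}\,\big|\,\zeta,\zeta'\big]\lesssim e^{-M/2-M(\zeta+\zeta')/2}.$$
Let $F$ be the posterior distribution function of $\zeta$, and let $g$ be $10F(\zeta)-5$ clipped to $[-1,1]$. Then $\mathrm{Var}_\eta g\ge4/5$, and the Lipschitz constant of $g$ is $\lesssim1$. By (5.3), $g(\zeta)\ne g(\zeta')$ forces $\max(\zeta,\zeta')\ge-M^{-1/4}$.

We also have $d\eta/d\mu_{\bar u}\le e^{3/2}f_1f_2$, and $\zeta-\zeta'$ is a centred Gaussian of variance at most $2b\le2M^{-2}$. With (5.4), this yields
$$\mathcal E(g)\lesssim e^{-M/2+M^{3/4}}\,\mathbb E\big[(\zeta-\zeta')^2e^{M|\zeta-\zeta'|/2}\big]\,e^{-bd_2/34}\lesssim e^{-M/2+M^{3/4}}\,b\,e^{-bd_2/34}.$$
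Since $be^{-bd_2/34}\le34/d_2$, Lemma A.1(a) shows that
$$T_{\rm cov}\ge e^{3M/4-o(M)}.\tag{5.5}$$

**A faster proposal.** Take $z=0$ and $A=\mathrm{diag}(0,0,\sqrt{1-1/d_2}\,I)$. Let $\mathcal Q_1$ and $\mathcal Q_2$ be the measures of accepted moves for the separate targets $\eta_1$ and $\eta_2$. The minimum of two products dominates the product of the minima, so $\mathcal Q\ge\mathcal Q_1\otimes\mathcal Q_2$.

In the second block, $y'=\sqrt{1-1/d_2}\,y+G/\sqrt{d_2}$ with $G\sim N(0,I)$. With probability at least $1/4$ we have $\langle y,G\rangle\le0$ and $|G|^2\le2d_2$, and then $f_2(y')\ge f_2(y)/e$. So the marginal of $\mathcal Q_2$ dominates $\eta_2/(4e)$. Lemma A.3 applies with $t=1/4$, $\nu_t\ge\eta_2/e$ and $\lambda\ge1/d_2$. It gives, for bounded $g$,
$$\mathrm{Var}_{\eta_2}g\le c\,d_2\int(g(y)-g(y'))^2\,d\mathcal Q_2.\tag{5.6}$$

In the first block, let $H_i=\{f_1>0,\ \zeta\ge-i/M\}$ and $\pi_i=\mu_0(\cdot\,|H_i)$, for $0\le i\le M/2$. On $H_i$ we have $f_1\ge e^{-i}/Z$, and $\mu_0(H_i)\gtrsim e^{-(M-i)^2/(2M)}$. Therefore
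$$\mathcal Q_1\gtrsim e^{-M/4-(M/2-i)^2/M}\,\pi_i\otimes\pi_{i'},\qquad i'\in\{i,i+1\},\ i'\le M/2.\tag{5.7}$$
Let $\eta_1'$ be the restriction of $\eta_1$ to $\{\zeta\le M^{-1/4}\}$. On this set $\min(f_1,1/Z)\ge e^{-M^{3/4}}f_1$, so that also
$$\mathcal Q_1\gtrsim e^{-M/2-M^{3/4}}\,\eta_1'\otimes\pi_0.$$

Given $|g|\le1$, put $g_i(y)=\int g(p,y)\,\pi_i(dp)$. Jensen's inequality gives
$$\begin{aligned}
\int(g(p,y)-g_0(y'))^2\,d\eta_1'\,d\mathcal Q_2&\le e^{M/2+o(M)}\mathcal E(g),\\
\int(g_i(y)-g_{i+1}(y'))^2\,d\mathcal Q_2&\lesssim e^{M/2}\mathcal E(g),\\
\int(g_{M/2}(y)-g_{M/2}(y'))^2\,d\mathcal Q_2&\lesssim e^{M/4}\mathcal E(g).
\end{aligned}$$
Since $\mathcal Q_2$ is symmetric, the middle bound also holds with $y$ and $y'$ exchanged. Apply the triangle inequality to these $O(M)$ differences, and use the lower bound on the marginal of $\mathcal Q_2$. This gives
$$\int(g(p,y)-g_{M/2}(y))^2\,d\eta_1'\,d\eta_2\le e^{M/2+o(M)}\mathcal E(g).$$
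By (5.6) and the last of the three bounds, $\mathrm{Var}_{\eta_2}g_{M/2}\lesssim e^{M/2}\mathcal E(g)$. Hence
$$\mathrm{Var}_\eta g\le e^{M/2+o(M)}\mathcal E(g)+4\eta(\zeta>M^{-1/4}).$$
By (5.3) and Lemma A.1(b), $T_*\le T(0,A)\le e^{M/2+o(M)}$.

*Proof of Theorem 3.2.* The last bound, (5.5) and the first inequality in (3.1) force the stated values of $T_*$ and $T_{\rm cov}$. The second inequality in (3.1) then bounds the acceptance rate of any proposal with mixing time $e^{M/2+o(M)}$. The proposal just constructed has $a\gtrsim e^{-M/4}$, by (5.7) with $i=i'=M/2$. ∎

### 5.2 Weights from the Averaged Hessian

**Proposition 5.1.** *For each $k\ge1$ there is a posterior on $\mathbb R^2$ satisfying (A1), with $T_{\rm cov}\le c$, for which every proposal whose $A$ is a scalar function of $\mathbb E_\eta\nabla^2(-\log\mathcal L)$ has $T(z,A)\ge\sqrt k/1536$.*

*Proof.* Take
$$-\log\mathcal L(u)=\tfrac12(k^2+2k)(u_1)_+^2+\tfrac12ku_2^2.$$
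Then $\eta(u_1>0)=1/(k+2)$, and the averaged Hessian equals $kI$. The proposals in question therefore have $A=(1-\beta)I$ with $\beta\in(0,1]$.

The density of $u_1$ is at most $2\phi(0)$, so its variance exceeds $1/8$ and $\lambda\le8\beta$. The coordinate $u_2$ has law $\eta_2=N(0,\sigma^2)$, with $\sigma^2=1/(1+k)$. Bound the minimum in $\mathcal Q$ by the geometric mean, which factorizes over the coordinates. The first factor is at most $1$. The proposal density in the second coordinate is at most $(2\pi\beta)^{-1/2}$, so
$$a\le(2\pi\beta)^{-1/2}\Big(\int\sqrt{\eta_2(v)}\,dv\Big)^2=2\sigma/\sqrt\beta.$$
Thus $a\lambda\le16\sigma$, and part 2 of Proposition 3.4 gives the lower bound.

Now take $z=0$ and $A=\mathrm{diag}(0,1-\sigma^2)$, so that $\lambda=1$. The quantity $J$ is additive over the coordinates. The first contributes at most $\log2$, because its density with respect to the prior is at most $2$. For the second, half a step raises the variance from $\sigma^2$ to at most $2\sigma^2$, and the contribution is at most $\frac12\log2$. Hence $T_*\le c$ by Proposition 3.4, and $T_{\rm cov}\le c$ by Theorem 3.1. ∎

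This concerns step sizes taken from the Hessian. It does not apply to variants such as [10], which use the Hessian to select a subspace and then estimate the covariance within it.

## A Technical Results

We use Prékopa's theorem that marginals of log-concave functions are log-concave, together with the following results.

- **Brascamp–Lieb** [7]. A law with a log-concave density relative to $N(0,\Gamma)$ has covariance at most $\Gamma$. Applying this to exponential tilts shows that, for $\Gamma=1$, such a variable satisfies $\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le e^{\theta^2/2}$.
- **Ehrhard** [11]. If $B_0,B_1$ are convex and $\mu_0(B_i)\ge\Psi(r_i)$, then $\mu_0((1-\theta)B_0+\theta B_1)\ge\Psi((1-\theta)r_0+\theta r_1)$ for $\theta\in[0,1]$.
- **Gaussian shifts** (the Neyman–Pearson lemma). If $0\le g\le1$ and $\mu_0(g)=\Psi(r)$, then $\Psi(r+|y|)\le\mu_y(g)\le\Psi(r-|y|)$.
- **Gaussian isoperimetry.** If $\mu_0(B)\ge1/2$, then $\mu_0(\mathrm{dist}(\cdot,B)>r)\le\Psi(r)$ for $r\ge0$.
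- **The Kannan–Lovász–Simonovits inequality** [6, Theorem 1.1], in its equivalent $L^1$ form [19]. If $\nu$ is a log-concave probability measure with covariance at most $3I$, then $\int|g-\mathrm{med}_\nu g|\,d\nu\le c\int|\nabla g|\,d\nu$ for Lipschitz $g$.

The last result is a recent preprint and enters only through Lemma A.3. Using the published bound [15] instead would multiply the right sides of (3.1) by $\log(1+d)$.

Translate so that $z=0$, and put
$$S_s=\{f\ge e^{-s}\},\qquad h(w,s)=R(w,S_s),\qquad\mathsf m(dw,ds)=e^{-s}\mu_0(dw)\,ds.$$
The set $\{(u,s):u\in S_s\}$ is convex. Since $Q=R^2$,
$$\mathcal Q(du,dv)=\int\mathbf 1_{S_s}(u)\mathbf 1_{S_s}(v)\,R(w,du)R(w,dv)\,\mathsf m(dw,ds).\tag{A.1}$$
In particular, $\int h\,d\mathsf m=1$ and $\int h^2d\mathsf m=a$. The auxiliary variable $w$ is used in [26], and the decomposition into level sets in [25].

**Lemma A.1.**
*(a) If $|g|\le1$, then $2\,T(z,A)\,\mathcal E(g)\ge\mathrm{Var}_\eta g-\varepsilon$.*
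*(b) If $\mathrm{Var}_\eta g\le\Lambda\mathcal E(g)+\varepsilon/2$ for all $|g|\le1$, then $T(z,A)\le\lceil2\Lambda/\varepsilon\rceil$.*

*Proof.* By (A.1), $K$ is positive semi-definite on $L^2(\eta)$. Part (a) follows from the spectral theorem and $1-x^{2n}\le2n(1-x)$.

Part (b) is the usual argument for weak Poincaré inequalities [3]. Positivity gives $\mathrm{Var}_\eta g-\mathrm{Var}_\eta Kg\ge\mathcal E(g)$. As long as the variance exceeds $\varepsilon$, each step therefore lowers it by at least $\varepsilon/(2\Lambda)$. ∎

The next lemma concerns the rank of the current value of $f$ among competing draws. Under $\mathbb P_0$, let $w\sim\mu_0$ and $u\sim R(w,\cdot)$, and let $V$ be an independent uniform variable on $(0,1)$. Define
$$U=R(w,\{f>f(u)\})+V\,R(w,\{f=f(u)\}).$$
Under $\mathbb P_0$, $U$ is uniform and independent of $w$. Let $\mathbb P=f(u)\,\mathbb P_0$, so that under $\mathbb P$ we have $u\sim\eta$ and $w\sim R(u,\cdot)$.

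**Lemma A.2.** *For $k\ge0$,*
$$\mathbb P\big(U\le\Psi(j+k)\big)\le e^{-k^2/2},\qquad\mathbb P\big(U\ge\Psi(j-3-k)\big)\le e^{-k^2/2}.$$
*Moreover, $a\le2e^{-(j-3)_+^2/4}$.*

*Proof.* For each $s$, the events $\{u\in S_s\}$ and $\{U\le h(w,s)\}$ coincide $\mathbb P_0$-almost surely. Since $f=\int e^{-s}\mathbf 1_{S_s}ds$, it follows that
$$\mathbb P(U\le t)=\int\min(h,t)\,d\mathsf m.\tag{A.2}$$
Hence $U$ has density $t\mapsto\mathsf m(h\ge t)$, and $a=2\mathbb EU$.

The variable $\xi=\Psi^{-1}(U)$ has density $\psi\phi$, where $\psi(r)=\mathsf m(h\ge\Psi(r))$. By Ehrhard's inequality, the set $\{(w,s,r):h(w,s)\ge\Psi(r)\}$ is convex. By Prékopa's theorem, $\psi$ is log-concave. Thus $\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le e^{\theta^2/2}$ and $\mathrm{Var}\,\xi\le1$. Since $\psi$ is non-decreasing, $\mathbb E\xi\ge0$.

We next locate the mean. Put $F=Rf$. Then
$$J=\mathbb E\log\frac{f(u)}{F(w)}=\mathrm{KL}\big(\mathbb P\,\|\,F(w)\mathbb P_0\big).$$
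Under $F(w)\mathbb P_0$ the variable $\xi$ is standard normal. The entropy inequality gives $\theta\,\mathbb E\xi\le J+\theta^2/2$ for all $\theta$, and so $\mathbb E\xi\le j$.

Conversely, Markov's inequality gives $F(w)\ge Uf(u)$. By (5.1), $-\log\Psi(x)\le\frac12(|x|+2)^2$ for all $x$. Therefore
$$j^2\le2\,\mathbb E\log(1/U)\le\mathbb E(|\xi|+2)^2\le(\mathbb E\xi+3)^2.$$
So $j-3\le\mathbb E\xi\le j$, and the tail bounds follow from Chernoff's bound. Finally, with an independent $G\sim N(0,1)$,
$$a=2\,\mathbb P(G\ge\xi)\le2e^{-(\mathbb E\xi)^2/4}.\qquad∎$$

For $t\in(0,1/2]$, define
$$\mathcal G_t=\{(u,s):\ u\in S_s,\ Q(u,S_s)\ge t\},\qquad\nu_t(du)=\Big(\int e^{-s}\mathbf 1_{\mathcal G_t}(u,s)\,ds\Big)\mu_0(du).$$
By Prékopa's theorem, $\mathcal G_t$ is convex and $\nu_t$ is log-concave. Also $\nu_t\le\eta$. Restricting to a convex set of states with good acceptance is an idea from the ball walk [14]. The comparison of nearby points below adapts the close-coupling argument (see [2]) to $L^2$, which saves a factor $t$.

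**Lemma A.3.** *We have $1-\nu_t(\mathbb R^d)\le2\,\mathbb P(U\le2t)$. If $\nu_t(\mathbb R^d)\ge1/3$, then for bounded $g$,*
$$\min_{\beta\in\mathbb R}\int(g-\beta)^2d\nu_t\le\frac{c\log(1/t)}{t\lambda}\,\mathcal E(g).$$

*Proof.* **Step 1: the mass.** Consider the probability measure $\Pi=\mathbf 1_{S_s}(u)R(w,du)\,\mathsf m(dw,ds)$. Under $\Pi$, the pair $(w,s)$ has law $h\,\mathsf m$, and the conditional mean of $h(w,s)$ given $(u,s)$ is $Q(u,S_s)$. Markov's inequality and (A.2) give
$$1-\nu_t(\mathbb R^d)=\Pi\big(Q(u,S_s)<t\big)\le2\,\Pi(h<2t)\le2\,\mathbb P(U\le2t).$$

**Step 2: nearby points.** Let $s(u)=\inf\{s:(u,s)\in\mathcal G_t\}$, so that $\nu_t=e^{-s(u)}\mu_0$. Work on $\Omega=\{s(u)<\infty\}$, where the infimum is attained by right continuity. Put $S^u=S_{s(u)}$ and
$$\sigma(u)^2=\frac4t\int_{S^u}(g(v)-g(u))^2\,Q(u,dv).$$
For $v\in S^u$ we have $\min\{f(u),f(v)\}\ge e^{-s(u)}$. Hence
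$$\int\sigma^2d\nu_t\le8\,\mathcal E(g)/t.\tag{A.3}$$
Let $\delta=(2+\sqrt{2\log(1/t)})^{-1}$ and $\Delta=\delta\sqrt\lambda$. We claim that, for $u,u'\in\Omega$,
$$|C^{-1/2}(u-u')|\le\Delta\quad\Longrightarrow\quad|g(u)-g(u')|\le\sigma(u)+\sigma(u').\tag{A.4}$$

Assume $s(u)\le s(u')$, so that $S^u\subset S^{u'}$. By Chebyshev's inequality, the set
$$B=S^u\cap\{|g-g(u)|\le\sigma(u)\}$$
satisfies $Q(u,B)\ge3t/4$. Write $3t/4=\Psi(r)$, where $0\le r\le\sqrt{2\log(1/t)}$. After standardization, $Q(u',\cdot)$ is a shift of $Q(u,\cdot)$ of length
$$|(I-A^2)^{-1/2}A(u-u')|\le|(I-A)^{-1/2}(u-u')|\le\delta.$$
Using $\phi(x)/\Psi(x)\le1+x$, we obtain
$$Q(u',B)\ge\Psi(r+\delta)\ge\Psi(r)e^{-\delta(1+r+\delta)}\ge\frac{3t}{4e}>\frac t4.$$
On the other hand, the part of $S^{u'}$ where $|g-g(u')|>\sigma(u')$ has $Q(u',\cdot)$-measure at most $t/4$. So some $v\in B$ has $|g(v)-g(u')|\le\sigma(u')$, and (A.4) follows.

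**Step 3: isoperimetry.** Let $\nu$ be the normalization of $\nu_t$. Since $\nu\le3\eta$, its covariance is at most $3C$. Subtract a constant so that $0$ is a $\nu$-median of $g$. For $r>0$, partition $\Omega$ into
$$B_1=\{g-\sigma>r\},\qquad B_2=\{g+\sigma<r\},\qquad B_3=\{|g-r|\le\sigma\}.$$
By (A.4), $B_1$ and $B_2$ are at distance at least $\Delta$ in the norm $|C^{-1/2}\cdot|$. Apply the Kannan–Lovász–Simonovits inequality, in that norm, to $\min\{1,\mathrm{dist}(\cdot,B_1)/\Delta\}$. This gives
$$\min\{\nu(B_1),\nu(B_2)\}\le c\,\nu(B_3)/\Delta.$$
Since $\nu(B_1)\le\frac12\le\nu(B_2)+\nu(B_3)$ and $\Delta\le1$, it follows that
$$\nu(g>r)\le\nu(B_1)+\nu(B_3)\le c\,\Delta^{-1}\nu(|g-r|\le\sigma).$$
The same holds for $-g$. Integrating against $2r\,dr$ yields
$$\int g^2d\nu\le c\,\Delta^{-1}\int(|g|\sigma+\sigma^2)\,d\nu.$$
By the Cauchy–Schwarz inequality, $\int g^2d\nu\le c\,\Delta^{-2}\int\sigma^2d\nu$. Now use (A.3). ∎

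*Proof of Proposition 3.4.* **Part 1.** Take $2t=\Psi\big(j+\sqrt{2\log(16/\varepsilon)}\big)$. By Lemmas A.2 and A.3, the measure $\eta-\nu_t$ has mass at most $\varepsilon/8$. Hence, for $|g|\le1$,
$$\mathrm{Var}_\eta g\le\frac{c\log(1/t)}{t\lambda}\,\mathcal E(g)+\frac\varepsilon2.$$
Lemma A.1(b) and (5.1) give the bound.

**Part 2.** The bound on $a$ is in Lemma A.2. For the bound on $T$, note that under $\mu_0(du)Q(u,dv)$ the difference $u-v$ has law $N(0,2(I-A))$ and is independent of $u+v$. Under $\mathcal Q/a$, it therefore has an even log-concave density relative to that Gaussian. The Brascamp–Lieb inequality gives
$$\int\langle\theta,u-v\rangle^2\,d\mathcal Q\le2a\,\theta^\top(I-A)\theta.$$
Choose $\theta$ to minimize $\theta^\top(I-A)\theta$ subject to $\theta^\top C\theta=1$. Let $F_\theta$ be the distribution function of $\langle\theta,u\rangle$ under $\eta$, and put $g(u)=2F_\theta(\langle\theta,u\rangle)-1$. Then $\mathrm{Var}_\eta g=1/3$, and $F_\theta$ is $1$-Lipschitz [18, Lemma 5.5].

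If $\lambda<1$, the minimum equals $\lambda$ and $\mathcal E(g)\le4a\lambda$. If $\lambda=1$, we have directly $\mathcal E(g)\le2a$. In either case Lemma A.1(a) gives $T\ge(96a\lambda)^{-1}$.

**Part 3.** We may assume $j'\ge9$, since $T\ge1$. Construct $w$, $u$, $U$, $\mathbb P_0$ and $\mathbb P$ as above, with $A'$ in place of $A$. Put $D=A(A')^{-1/2}$, and draw
$$v\sim N(Dw,\,I-D^2),$$
independently of $(u,V)$ given $w$. Under $\mathbb P_0$, the pair $(u,v)$ has law $\mu_0(du)Q(u,dv)$, and $U$ is independent of $(w,v)$.

Let $\alpha(u,w)$ be the conditional expectation of $\min\{1,f(v)/f(u)\}$ given $(u,w)$. The acceptance probability at $u$ is $\alpha(u)=\mathbb E[\alpha(u,w)\,|\,u]$. For $t=\Psi(j'-6)$,
$$\mathbb E\big[\alpha(u,w)\mathbf 1_{U\le t}\big]=\mathbb E_0\big[\min\{f(u),f(v)\}\mathbf 1_{U\le t}\big]\le\mathbb E_0\big[f(v)\mathbf 1_{U\le t}\big]=t.$$
With Lemma A.2, this gives $\mathbb P(\alpha(u,w)>5t)\le\frac15+e^{-9/2}<\frac14$. Put $r=j'-8$, so that $5t\le\Psi(r)$ by (5.1). Since $\eta$ has no atoms, there is a set $S$ with $\eta(S)=1/2$ such that
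$$\mathbb P\big(\alpha(u,w)\le\Psi(r)\,\big|\,u\big)\ge\tfrac12,\qquad u\in S.$$

Fix $u\in S$ and write $w=(A')^{1/2}u+(I-A')^{1/2}G$, with $G\sim N(0,I)$. A change of $G$ shifts the standardized law of $v$ through the matrix $(I-D^2)^{-1/2}D(I-A')^{1/2}$. If $x$ and $x'=1-\tau(1-x)$ are corresponding eigenvalues of $A$ and $A'$, the squared eigenvalue of this matrix is
$$\frac{x^2(1-x')}{x'-x^2}\le\frac{1-x'}{x'-x}=\frac\tau{1-\tau}\le\frac1{(1+j)^2}.$$
By Gaussian isoperimetry, outside an event of probability $\Psi(r)$ the vector $G$ is within distance $r$ of the set where $\alpha(u,w)\le\Psi(r)$. Since $r\le j$, the shift inequality then gives $\alpha(u,w)\le\Psi(r-1)$. Hence
$$\alpha(u)\le2\Psi(r-1)\le e^{-(j'-9)^2/2},\qquad u\in S.$$
The function $g=2\cdot\mathbf 1_S-1$ has variance $1$, and $\mathcal E(g)=4\mathcal Q(S\times S^c)\le2e^{-(j'-9)^2/2}$. Lemma A.1(a) completes the proof. ∎
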